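# The Hypervolume Indicator Hessian Matrix by Inclusion–Exclusion: Short Proof, Time Complexity, and Exact Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for Pareto front approximation need the Hessian matrix of the hypervolume indicator of $n$ points in an $m$-dimensional objective space. Deutz, Emmerich and Wang expressed its entries as signed $(m-2)$-dimensional hypervolume contributions. We give a short proof of their theorem: differentiating the inclusion–exclusion formula for the hypervolume leaves the inclusion–exclusion formula for a single contribution. This one step yields the gradient, the Hessian matrix and all higher derivatives. For $m=3$, we deduce the time complexity $\Theta(n\log n)$ and an exact count of the non-zero entries. The count shows that the earlier bound $12n-6$ fails for every $n\ge4$, and that the sharp bound for $n\ge 3$ is $18n-24$.

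## 1 Introduction

| Symbol | Description |
|---|---|
| $m,\ d,\ n$ | numbers of objectives, decision variables and points |
| $\mathbf Y\in\mathbb R^{nm}$ | concatenation of the points $\mathbf y^{(1)},\dots,\mathbf y^{(n)}\in\mathbb R^m$ |
| $\mathbf y^S$ | componentwise maximum of the $\mathbf y^{(\alpha)}$, $\alpha\in S$, for $\emptyset\ne S\subseteq[1..n]$ |
| $\mathbf y_{-K},\ \mathbf y_{-k},\ \mathbf y_{-kl}$ | $\mathbf y$ without the coordinates in $K$, $\{k\}$, $\{k,l\}$ |
| $I(i,k)$ | $\{\alpha\in[1..n]: y^{(\alpha)}_k<y^{(i)}_k\}$ |
| $\lambda$ | Lebesgue measure in the dimension at hand |

*Table 1: Notation.*

We consider the minimization of a twice continuously differentiable function $\mathbf f:\mathbb R^d\to\mathbb R^m$ with $m\ge2$. Finite approximations of its Pareto front are often rated by the hypervolume indicator [ZT98]. Fix a reference point $\mathbf r$ that exceeds every $\mathbf y^{(i)}$ in every coordinate, and let $\operatorname{Dom}(\mathbf z)=\prod_k[z_k,r_k]$. The hypervolume of $\mathbf Y$ and the contribution of a point $\mathbf z$ to a finite set $P$ are

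$$
\mathcal H(\mathbf Y)=\lambda\Big(\bigcup_{i=1}^n\operatorname{Dom}(\mathbf y^{(i)})\Big),\qquad
\operatorname{HVC}(\mathbf z,P)=\lambda\Big(\operatorname{Dom}(\mathbf z)\setminus\bigcup_{\mathbf p\in P}\operatorname{Dom}(\mathbf p)\Big).
$$

Coordinates deleted from the points are also deleted from $\mathbf r$, and $\mathbb R^0$ is a single point of measure $1$. We call $y^{(i)}_k$ *untied* if no other point has the same $k$-th coordinate. If all coordinates are untied, $\mathbf Y$ is in *general position*.

The gradient of $\mathcal H$ was analyzed in [ED14], and the bi-objective Hessian matrix in [SSW+20]. Deutz, Emmerich and Wang obtained the expression for every $m$ [DEW22, Theorem 4 with Corollaries 4.1 and 4.2]. This is the theorem we reprove. Their proof has three stages. It finds the gradient by measuring the slab swept out by a moving point. It applies that result to a projected set to get the diagonal blocks. For the other blocks, it clips the projected points, passes to a complement and applies the gradient formula once more. We replace all three stages by one termwise differentiation.

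Inclusion–exclusion is a well-known way to write the hypervolume [GFP21, Section 3.1.1]. Daulton, Balandat and Bakshy apply automatic differentiation to such an expansion [DBB20]. Emmerich regroups one into volumes of projections to compute the magnitude indicator [Emm26a], and notes that the bi-objective hypervolume is locally polynomial [Emm26b]. For simple convex polytopes, it is classical that derivatives of the volume measure faces (see [Tim99]). What we add is the observation that the terms surviving any mixed derivative sum to a single contribution. We are not aware of an earlier derivation of the Hessian matrix along these lines.

Section 2 sets up the expansions and the chain rule, and Section 3 proves the main theorem. Section 4 derives the algorithm, time complexity and sparsity in 3-D. Section 5 gives examples, and Section 6 concludes. No proof relies on a result from the cited works.

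## 2 General Construction via Inclusion–Exclusion and the Chain Rule

Let $\chi_\alpha$ be the indicator function of $\operatorname{Dom}(\mathbf y^{(\alpha)})$. Then $\prod_{\alpha\in S}\chi_\alpha$ is the indicator function of the box $\operatorname{Dom}(\mathbf y^S)$. Expanding and integrating $1-\prod_\alpha(1-\chi_\alpha)$ gives

$$
\mathcal H(\mathbf Y)=\sum_{\emptyset\ne S\subseteq[1..n]}(-1)^{|S|+1}\prod_{k=1}^m\big(r_k-y^S_k\big). \tag{1}
$$

Next, delete the coordinates in a set $K$ and do the same with $\prod_{\alpha\in J}\chi_\alpha\prod_{\alpha\in I}(1-\chi_\alpha)$, where $I,J\subseteq[1..n]$ and $J\neq\emptyset$. This gives

$$
\operatorname{HVC}\big(\mathbf y^J_{-K},\{\mathbf y^{(\alpha)}_{-K}:\alpha\in I\}\big)=\sum_{T\subseteq I}(-1)^{|T|}\prod_{k\notin K}\big(r_k-y^{J\cup T}_k\big). \tag{2}
$$

Near a configuration in general position, each maximum in Eq. (1) is attained at a fixed index, so $\mathcal H$ is a polynomial there. Let $\mathbf F$ apply $\mathbf f$ to each decision point in $\mathbf X=(\mathbf x^{(1)},\dots,\mathbf x^{(n)})$. If $\mathbf Y=\mathbf F(\mathbf X)$ is in general position, the chain rule gives

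$$
\nabla^2(\mathcal H\circ\mathbf F)=\nabla\mathbf F^\top\mathbf A\,\nabla\mathbf F+\operatorname{diag}\Big(\sum_{k=1}^m\frac{\partial\mathcal H}{\partial y^{(i)}_k}\nabla^2f_k(\mathbf x^{(i)})\Big)_{i=1}^n,
\qquad A_{ik,jl}=\frac{\partial^2\mathcal H}{\partial y^{(i)}_k\partial y^{(j)}_l}.
$$

It therefore suffices to differentiate in the objective space.

## 3 General Expression of the $m$-Dimensional Hypervolume Derivatives

**Theorem 1 (Partial derivatives of $\mathcal H$).**

(a) If $y^{(i)}_k$ is untied, then $A_{ik,jk}=0$ for all $j$.

(b) Let $\emptyset\neq K\subseteq[1..m]$, and choose an untied coordinate $y^{(i_k)}_k$ for each $k\in K$. Put $J=\{i_k:k\in K\}$ and $I=\bigcap_{k\in K}I(i_k,k)$. If $y^J_k=y^{(i_k)}_k$ for all $k\in K$, then

$$
\frac{\partial^{|K|}\mathcal H}{\prod_{k\in K}\partial y^{(i_k)}_k}=(-1)^{|K|+|J|+1}\operatorname{HVC}\big(\mathbf y^J_{-K},\{\mathbf y^{(\alpha)}_{-K}:\alpha\in I\}\big).
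$$

Otherwise this derivative is zero.

*Proof.* In each term of Eq. (1), only the $k$-th factor involves $k$-th coordinates. An untied $y^{(i)}_k$ affects this factor only if $i$ attains the maximum $y^S_k$ within $S$. Thus, throughout a neighborhood of $\mathbf Y$,

$$
\frac{\partial\,(r_k-y^S_k)}{\partial y^{(i)}_k}=
\begin{cases}-1&\text{if } i\in S\subseteq\{i\}\cup I(i,k),\\ \phantom{-}0&\text{otherwise.}\end{cases} \tag{3}
$$

The right-hand side is locally constant, which proves (a).

In (b), the chosen variables lie in different factors. By Eq. (3), the term of $S$ survives exactly when $i_k\in S\subseteq\{i_k\}\cup I(i_k,k)$ for all $k\in K$. This says that $J\subseteq S$, that $S\setminus J\subseteq I$, and that $y^J_k=y^{(i_k)}_k$ for all $k\in K$. If the last condition fails, no term survives. If it holds, the survivors are the sets $S=J\cup T$ with $T\subseteq I$. Since $I\cap J=\emptyset$, the derivative is

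$$
(-1)^{|K|+|J|+1}\sum_{T\subseteq I}(-1)^{|T|}\prod_{k\notin K}\big(r_k-y^{J\cup T}_k\big),
$$

and Eq. (2) identifies the sum. ∎

The theorem permits dominated points, as well as ties among the coordinates that are not differentiated. The formulas of [DEW22] are the cases $|K|\le2$. In Corollaries 1.1 and 1.2, $k\ne l$ and the differentiated coordinates are untied.

### 3.1 Partial derivatives involving one point

Taking $J=\{i\}$ gives Theorem 4 and, together with part (a), Corollary 4.1 of [DEW22].

**Corollary 1.1.**

$$
\frac{\partial\mathcal H}{\partial y^{(i)}_k}=-\operatorname{HVC}\big(\mathbf y^{(i)}_{-k},\{\mathbf y^{(\alpha)}_{-k}:\alpha\in I(i,k)\}\big), \tag{4}
$$

$$
A_{ik,il}=\operatorname{HVC}\big(\mathbf y^{(i)}_{-kl},\{\mathbf y^{(\alpha)}_{-kl}:\alpha\in I(i,k)\cap I(i,l)\}\big). \tag{5}
$$

Some hypothesis on ties is unavoidable, as two coinciding points show, and the proof in [DEW22] assumes that all $k$-th coordinates are distinct. At a tie, Eq. (3) still holds at $\mathbf Y$ for the left derivative, and hence so does Eq. (4).

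### 3.2 Partial derivatives involving two points

Taking $J=\{i,j\}$ gives the remaining entries.

**Corollary 1.2.** Let $i\ne j$. If $y^{(j)}_k<y^{(i)}_k$ and $y^{(i)}_l<y^{(j)}_l$, then

$$
A_{ik,jl}=-\operatorname{HVC}\big(\mathbf y^{\{i,j\}}_{-kl},\{\mathbf y^{(\alpha)}_{-kl}:\alpha\in I(i,k)\cap I(j,l)\}\big). \tag{6}
$$

Otherwise $A_{ik,jl}=0$.

Corollary 4.2 of [DEW22] writes this entry in terms of the clipped points $\widehat{\mathbf y}^{(\alpha)}=\mathbf y^{\{i,\alpha\}}$, as

$$
-\operatorname{HVC}\big(\widehat{\mathbf y}^{(j)}_{-kl},\{\widehat{\mathbf y}^{(\alpha)}_{-kl}:\alpha\in I(i,k),\ \widehat y^{(\alpha)}_l<\widehat y^{(j)}_l\}\big). \tag{7}
$$

This is the same number. The index sets agree because $y^{(i)}_l<y^{(j)}_l$, and clipping changes no box inside $\operatorname{Dom}(\mathbf y^{\{i,j\}}_{-kl})$. The condition $y^{(i)}_l<y^{(j)}_l$ is not stated in [DEW22], but Example 1 shows that it is needed.

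This completes the proof of the general expression. The rest of the paper draws consequences, starting with the positions of the non-zero entries. For fixed $k\neq l$, call a pair $(i,j)$ *admissible* if $y^{(j)}_k\le y^{(i)}_k$ and $y^{(i)}_l\le y^{(j)}_l$. This includes $i=j$.

**Corollary 1.3.** In general position, $A_{ik,jl}\neq0$ if and only if $(i,j)$ is admissible and no point is smaller than $\mathbf y^{\{i,j\}}$ in all $m$ coordinates.

*Proof.* The contribution $\operatorname{HVC}(\mathbf z,P)$ vanishes if some $\mathbf p\in P$ satisfies $\mathbf p\le\mathbf z$. Otherwise it is positive, since a small cube at $\mathbf z$ is uncovered. Apply this to Eqs. (5) and (6). There $\alpha\notin\{i,j\}$, so general position makes the inequalities strict. ∎

For $i\ne j$, the second condition defines the edges of the Scarf complex of the points [BPS98, Fel06].

## 4 Hypervolume Hessian Matrix in 3-D

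Let $m=3$, let $\mathbf Y$ be in general position, and let $\{k,l,h\}=\{1,2,3\}$. We call $y_h$ the *height* of a point and $(y_k,y_l)$ its *projection*. The contributions in Eqs. (5) and (6) are now lengths of intervals. For an admissible pair,

$$
A_{ik,jl}=\varepsilon_{ij}\max\{0,\,b_{ij}-a_{ij}\}, \tag{8}
$$

where $\varepsilon_{ii}=1$, $\varepsilon_{ij}=-1$ for $i\neq j$, and

$$
a_{ij}=\max\{y^{(i)}_h,y^{(j)}_h\},\qquad b_{ij}=\min\big(\{r_h\}\cup\{y^{(\alpha)}_h:\alpha\in I(i,k)\cap I(j,l)\}\big).
$$

For $t<r_h$, project the points of height at most $t$ and keep the non-dominated projections. The *staircase at height $t$* is the list $s_1,\dots,s_N$ of their indices, ordered by increasing $y_k$ and hence by decreasing $y_l$. Its *corners* are the pairs $(s_\nu,s_\nu)$ and $(s_{\nu+1},s_\nu)$.

**Lemma 1.** A pair $(i,j)$ is a corner at height $t$ if and only if it is admissible and $a_{ij}\le t<b_{ij}$.

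*Proof.* Corners are admissible, so let $(i,j)$ be admissible and put $\mathbf q=(y^{(i)}_k,y^{(j)}_l)$. The condition $a_{ij}\le t<b_{ij}$ says that the points of height at most $t$ include $i$ and $j$, and that none of them projects strictly below $\mathbf q$ in both coordinates. This forces $i$ and $j$ onto the staircase, since a projection dominating either of theirs lies strictly below $\mathbf q$.

We may thus assume $i=s_\nu$ and $j=s_\rho$ with $\rho\le\nu$. If any projection lies strictly below $\mathbf q$, then one on the staircase does. Those on the staircase that do are the $s_\sigma$ with $\rho<\sigma<\nu$. There is none exactly when $\nu-\rho\le1$. ∎

Up to sign, the non-zero entries are therefore the lifetimes of the corners as the height increases. Algorithm 1 records them. It is the triple sweep of [DEW22], which builds on [KLP75, BFL+09, ED14], rewritten in terms of corners.

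**Algorithm 1 (Non-zero entries of $\mathbf A$ for $m=3$).** The call Report$(i,j,t)$ outputs $A_{ik,jl}=A_{jl,ik}=\varepsilon_{ij}(t-a_{ij})$. For each axis $h$, with $k<l$ the other two axes:

1. Start with an empty list $L$, stored in a balanced search tree keyed by $y_k$.
2. For each $i$ in order of increasing height:
   - (i) Let $u$ be the last element of $L$ with $y^{(u)}_k<y^{(i)}_k$. If $u$ exists and $y^{(u)}_l<y^{(i)}_l$, skip $i$.
   - (ii) Scan the elements with $y_k>y^{(i)}_k$ until the first one, $v$, with $y^{(v)}_l<y^{(i)}_l$, or until $L$ ends. Let $D$ be the list of elements passed over.
   - (iii) Call Report$(\alpha,\alpha,y^{(i)}_h)$ for each $\alpha\in D$. Call Report$(\beta,\alpha,y^{(i)}_h)$ for all consecutive $\alpha,\beta$ in the list $(u,D,v)$, omitting $u$ or $v$ if absent.
   - (iv) Delete $D$ from $L$ and insert $i$.
3. Call Report$(i,j,r_h)$ for each remaining corner $(i,j)$.

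**Theorem 2 (Time complexity in 3-D).** Algorithm 1 outputs exactly the non-zero entries of $\mathbf A$, in $O(n\log n)$ time and $O(n)$ space. Every decision tree with bounded branching whose leaves list the positions of these entries has depth $\Omega(n\log n)$. This includes algebraic decision trees.

*Proof.* By induction, $L$ is the current staircase. Indeed, step (i) detects whether the new projection is dominated, and otherwise $D$ consists of the elements it dominates. Step (iii) reports precisely the corners that disappear. By Lemma 1 and Eq. (8), the reports are the non-zero entries, each made at $t=b_{ij}$. An iteration costs $O((1+|D|)\log n)$, and each index is deleted at most once per sweep. The upper bounds follow.

For the lower bound, take distinct $x_1,\dots,x_n\in(0,1)$, and set $\mathbf y^{(i)}=(x_i,1-x_i,x_i)$ and $\mathbf r=(1,1,1)$. By Corollary 1.3, for $i\neq j$ we have $A_{i1,j2}\ne0$ exactly when $x_j$ immediately precedes $x_i$ in sorted order. The $n!$ orderings thus lead to different leaves. ∎

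**Theorem 3 (Sparsity in 3-D).** Let $n$ mutually non-dominated points be in general position. Let $\mu_k$ be the number of them that remain non-dominated when coordinate $k$ is deleted. Then $\mathbf A$ has exactly

$$
18n-4(\mu_1+\mu_2+\mu_3)
$$

non-zero entries. For each $n\ge3$, the maximum over all $n$-point configurations in general position is $18n-24$.

*Proof.* No point is skipped in a sweep, and inserting $i$ creates the corners $(i,i)$, $(i,u)$ and $(v,i)$, as far as $u$ and $v$ exist. The element $u$ exists exactly when some point is smaller than $\mathbf y^{(i)}$ in coordinates $h$ and $k$. This happens for $n-\mu_l$ indices $i$. Likewise, $v$ exists for $n-\mu_k$ indices. The sweep thus creates $3n-\mu_k-\mu_l$ corners, each giving two entries. Summing over the three sweeps proves the count.

For $n\geq3$, we claim that $\mu_1+\mu_2+\mu_3\ge6$. This is clear unless, say, $\mu_3=1$. Then one point is smallest in both coordinates 1 and 2, so it counts toward all three numbers. As it dominates no other point, it is largest in coordinate 3. The smallest point in coordinate 3 counts toward $\mu_1$ and $\mu_2$. The second smallest is not dominated by the smallest, so it counts toward at least one of $\mu_1,\mu_2$. These three points are distinct, which proves the claim.

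Dominated points do not affect $\mathcal H$ locally and can be removed. If at most two points remain, there are at most $24<18n-24$ non-zero entries. So the bound holds for all configurations in general position.

For equality, take $\mathbf r=(n+1,n+1,n+1)$ and the points

$$
(n,1,2),\quad(2,n,1),\quad(1,2,n),\quad (t,\,n+2-t,\,t)\ \text{ for } t\in[3..n-1]. \tag{9}
$$

They are mutually non-dominated and in general position. After deleting any coordinate, exactly two points remain non-dominated, both among the first three. Hence $\mu_1=\mu_2=\mu_3=2$. ∎

Theorem 3 of [DEW22] states the bound $12n-6$, which the points (9) exceed for every $n\ge4$. The proof there allows $2(n-1)+4n$ entries in each of three sweeps, and these add up to $18n-6$. Its conclusion that the number is $O(n)$ is unaffected.

## 5 Numerical Examples

The first two data sets are from [DEW22]. All four examples can be checked by hand.

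- **Example 1.** Let $\mathbf y^{(1)}=(5,3,7)$, $\mathbf y^{(2)}=(2,1,10)$ and $\mathbf r=(9,10,12)$. The only term of Eq. (1) involving both points is $-(9-y^{(1)}_1)(10-y^{(1)}_2)(12-y^{(2)}_3)$. Hence $A_{11,23}=-7$ and $A_{11,22}=0$, as Corollary 1.2 states. Without the condition $y^{(i)}_l<y^{(j)}_l$, expression (7) would give $-2$ for the second entry.

- **Example 2.** For the points $(8,7,10)$, $(4,11,17)$, $(2,9,21)$ and $\mathbf r=(10,13,23)$, we have $(\mu_1,\mu_2,\mu_3)=(1,3,2)$. Theorem 3 gives $30$ non-zero entries, the number reported in [DEW22]. At $n=3$, the values $12n-6$ and $18n-24$ coincide.

- **Example 3.** For the points $(4,1,2)$, $(2,4,1)$, $(1,2,4)$, $(3,3,3)$ and $\mathbf r=(5,5,5)$, Eq. (8) gives
$$
(A_{i1,j2})_{i,j}=\begin{pmatrix}3&-1&-1&-1\\0&3&0&0\\0&0&1&0\\0&-1&0&1\end{pmatrix}.
$$
The point set is invariant under cyclic shifts of the coordinates. Each of the six ordered pairs of axes therefore gives $8$ non-zero entries, for a total of $48>42=12\cdot4-6$.

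- **Example 4.** Let $m=4$, $n=2N$ and $r_k=2N+1$ for all $k$. For $i,j\in[1..N]$, take
$$
\mathbf p^{(i)}=(N+i,\ 2N+1-i,\ i,\ i),\qquad \mathbf q^{(j)}=(j,\ j,\ N+j,\ 2N+1-j).
$$
The maximum of $\mathbf p^{(i)}$ and $\mathbf q^{(j)}$ is $(N+i,\,2N+1-i,\,N+j,\,2N+1-j)$. No point is smaller in all coordinates, because in every point either the first two or the last two coordinates sum to $2N+1$. By Corollary 1.3, coordinates 1 and 2 of $\mathbf p^{(i)}$ each give a non-zero entry with coordinates 3 and 4 of $\mathbf q^{(j)}$. Counting transposes, $\mathbf A$ has at least $8N^2=2n^2$ non-zero entries.

## 6 Discussion and Outlook

We have obtained the following results.

1. The gradient and Hessian formulas of [DEW22], and their analogues of every order, follow from one differentiation of Eq. (1) (Theorem 1). The exponentially long sum occurs only in the proof. Evaluating an entry still takes at most one hypervolume contribution.
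2. In 3-D, the non-zero entries are signed lifetimes of staircase corners, and listing them has time complexity $\Theta(n\log n)$ (Theorem 2).
3. For $n\ge3$, their number is at most $18n-24$, and this bound is attained (Theorem 3).
4. In 4-D, their number can be quadratic in $n$ (Example 4), so the linear growth conjectured in [DEW22, Section 6] does not hold. This matches the known fact that four-dimensional Scarf complexes can have quadratically many edges [Fel06].

Two natural next steps are to determine the exact maximum number of non-zero entries for $m\ge4$, and to compute the 4-D Hessian matrix in time nearly linear in $n$ plus the number of its non-zero entries.
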